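# How Far Must a Memoryless Curriculum See? The Sharp Error Tolerance of Self-Play on Subdivided Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-play curriculum has to expand a prover's knowledge although the prover may forget anything outside its current training set. On the 3-regular tree with edges subdivided into paths of length $L$, Jiang (2026) bounded the training error tolerated by memoryless, time-homogeneous curricula of radius $k$ by $6\cdot10^{31}k^5/L^2$. We prove that the optimum is $(\pi^2/32+o(1))\,k^2/L^2$ for $5\le k=o(\sqrt L)$, and exactly $1-\cos(\arcsin(1/3)/L)$ for $k=1$. For all $k$ and $L$ it is $\Theta(\min\{k^2/L^2,1/L\})$ with absolute constants, even if the curriculum chooses a new rule in every round. We also show that, without replay, no curriculum of finite range exceeds the tolerance $1-2^{-1/L}$ of the non-backtracking curriculum, whatever it stores. One step of memory is therefore optimal, and a memoryless rule needs a view of radius about $\sqrt L$ to match its order.

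**Keywords:** self-play, curriculum learning, forgetting, random walks on trees

## 1 Introduction

STP (Dong and Ma, 2025) and Absolute Zero (Zhao et al., 2025) train a prover on problems written by a second model, and use the prover's pass rates to select or reward those problems. Each round of training guarantees accuracy only on that round's problems, and only up to an error $\epsilon$. If $\epsilon$ is too large, forgetting can cancel all progress.

Chen and Li (2026) formalised this loop on a graph of problems. They showed that a random-walk curriculum gives exponential growth when $\epsilon$ is below half the squared conductance. Jiang (2026) studied the converse on the subdivided tree $T_3^{(L)}$, for the class $\mathcal P_0(k)$ of fixed memoryless rules that see an anonymous ball of radius $k$. For $L\ge10^5k$, every such rule can be stalled at error $6\cdot10^{31}k^5/L^2$. In contrast, the non-backtracking curriculum $\mathsf{NB}$, which stores one parent per sample, tolerates $1-2^{-1/L}$.

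This identifies the exponent of $L$ for fixed $k$. However, the accompanying lower bound, about $1/(64L^2)$, does not grow with $k$, and the upper bound is below $1$ only for $L>7\cdot10^{15}$. Jiang also asked whether the bound survives when the rule changes between rounds, and whether any curriculum of bounded cost beats the order $1/L$.

> *What is the best tolerance available at radius $k$, and how much can a changing rule or more memory add to it?*

Table 1 gives our answers.

**Table 1: Best tolerance on $T_3^{(L)}$, from a fixed start and without replay.** Here $\theta=\arcsin(1/3)$.

| Curricula | Jiang (2026) | This paper | Source |
|---|---|---|---|
| $\mathcal P_0(k)$, $L\ge4k$ | $\le6\cdot10^{31}k^5/L^2$ if $L\ge10^5k$ | $\le\pi^2k^2/(32(L-3k)^2)$ | Thm 1(a) |
| $\mathcal P_0(k)$, $5\le k=o(\sqrt L)$ | $\ge1/(4(4L-1)^2)$ | $(\pi^2/32+o(1))k^2/L^2$ | Thm 1 |
| $\mathcal P_0(1)$ | $\Theta(L^{-2})$ | $1-\cos(\theta/L)$ | Thm 3 |
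| Rule changes between rounds | open | $\Theta(\min\{k^2/L^2,1/L\})$ | Cor 5 |
| Finite range, any memory | $\ge1-2^{-1/L}$ | $1-2^{-1/L}$ | Thm 4 |

Two opposing effects determine the constant $\pi^2/32$. A rule that jumps by exactly $\pm k$ preserves its position modulo $k$, and this residue can record which branch vertex it came from. A memoryless rule can thus imitate a non-backtracking walk between branch vertices. The prover, in turn, can overwrite the residue and send the walk back.

We make three contributions. First, we give a stall construction in which nearly all the training error is converted into rejected mass, round by round. Second, we construct a memoryless rule that meets the resulting bound against every admissible prover. Third, we prove that $\mathsf{NB}$ is exactly optimal without replay.

### 1.1 Related work

**Growth and stalling of self-play.** The model is due to Chen and Li (2026). The two tolerances and the class $\mathcal P_0(k)$ are due to Jiang (2026), whose bounds are the best we know of. We reuse four ideas from that paper: constant pass rates force symmetric steps, a flattened cosine is a subsolution, a prover can hold a fixed window, and small point masses force large knowledge. Jiang's uniform stall forgets at a fixed level inside the first arms and is analysed by Harnack and renewal estimates. Ours moves through the tree and needs neither.

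**Lifted and non-backtracking walks.** Diaconis et al. (2000) and Chen et al. (1999) speed up Markov chains by adding a direction to the state. Our rule is a lift in this sense, with the direction encoded in the position. Angel et al. (2015) showed that the non-backtracking operator of a covering tree has spectral radius equal to the square root of the growth rate. The same square root lies behind our constant.

**Decomposition and containment.** Lemma A.1 uses the shifting technique of Baker (1994), which on trees gives the metric sparsification property of Chen et al. (2008). Theorem 4 resembles the growth-rate threshold for firefighting (Lehner, 2017), although here the budget is a fraction of a distribution that the opponent controls.

## 2 Model and preliminaries

The tree $T=T_3^{(L)}$ has vertex set $V$. Its vertices of degree 3 are *branch vertices*, and the paths of length $L$ between them are *arms*. The start $o$ is a branch vertex, and $|x|=\operatorname{dist}(o,x)$ is the *level* of $x$. We write $S(x,r)$ for spheres, $B(x,r)$ and $B(F,r)$ for closed neighbourhoods, and $v(r)=\max_x|B(x,r)|$. Since paths branch once every $L$ steps,
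$$|S(x,r)|\le4\cdot2^{r/L}.\tag{1}$$

Fix $p\in(0,1)$ and put $D_0=\delta_o$. In round $t$ the prover is trained on $D_t$ and has pass rates $s_t:V\to[0,1]$. Its *knowledge* is $K_t=\{s_t\ge p\}$. A *curriculum of range $k$* draws a sample located at $x\sim D_t$ and proposes a vertex $y\in B(x,k)$, using any information or stored data. The proposal is accepted if $s_t(y)\ge p/2$. Let $Z_t$ be the acceptance probability. The round is *defined* if $Z_t>0$, and then $D_{t+1}$ is the law of $y$ given acceptance. There is no replay of earlier distributions.

**Definition 1 (Admissibility and tolerances).** The sequence $(s_t)$ is *admissible at level $\epsilon$* if every $s_t$ changes by at most $p/2$ across each edge and $D_t(K_t)\ge1-\epsilon$ for all $t$. The divergence tolerance $\epsilon^*_{\rm div}$ is the supremum of the levels at which all admissible sequences have $|K_t|\to\infty$. The stall threshold $\epsilon^*_{\rm bdd}$ is the infimum of the levels at which some admissible sequence has $\sup_t|K_t|<\infty$.

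Always $\epsilon^*_{\rm div}\le\epsilon^*_{\rm bdd}$. Every round is defined in all our stalls and growth results.

**Definition 2 (Memoryless curricula).** The *view* of $x$ is the subgraph induced on $B(x,k)$, rooted at $x$ and labelled by the pass rates. A *rule* assigns to each view a proposal law on its vertices, equivariantly under isomorphisms of labelled rooted graphs. A curriculum in $\mathcal P_0(k)$ uses one rule in all rounds. A curriculum in the adaptive class $\mathcal P_{\rm ad}(k)\supseteq\mathcal P_0(k)$ chooses the rule of round $t$ as an arbitrary function of $t$ and $s_0,\dots,s_t$.

Let $E_0(k,L)$ and $E_{\rm ad}(k,L)$ be the suprema of the tolerance over these two classes. We prove upper bounds for $\epsilon^*_{\rm bdd}$ and lower bounds for $\epsilon^*_{\rm div}$, so either tolerance may be used here.

**Playing a set.** The prover *plays* $K$ if its pass rate is $p$ on $K$, $p/2$ on $B(K,1)\setminus K$ and $0$ elsewhere. This satisfies the edge condition. The knowledge is $K$, and the accepted vertices are those of $B(K,1)$.

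**Flat kernels.** The *flat kernel* $P$ of a rule is its proposal kernel when all pass rates equal $p$. It is invariant under the automorphisms of $T$. A *corridor vertex* is a vertex at distance at least $k$ from every branch vertex. Its view is a path, so by reflection the step of $P$ from it is symmetric.

**Theorem 0 (Jiang, 2026, Theorems 2 and 3).** *If $L\ge10^5k$, then $E_0(k,L)\le6\cdot10^{31}k^5/L^2$. For every $L$, both tolerances of the curriculum $\mathsf{NB}$, which proposes a uniform neighbour other than the stored parent, equal $1-2^{-1/L}$.*

## 3 Main results

### 3.1 Fixed rules

**Theorem 1 (Sharp bound for $\mathcal P_0(k)$).**

*(a) Let $k\ge1$ and $L\ge4k$. Every $\mathcal C\in\mathcal P_0(k)$ satisfies*
$$\epsilon^*_{\rm bdd}(\mathcal C)\le1-\cos\frac{\pi k}{4(L-3k)}\le\frac{\pi^2k^2}{32(L-3k)^2}.$$

*(b) For every $\zeta\in(0,1)$ there is $C_\zeta$ with the following property. If $k\ge5$ and $L\ge C_\zeta k^2$, some $\mathcal C\in\mathcal P_0(k)$ makes $|K_t|$ grow exponentially against every prover sequence admissible at level $(1-\zeta)\pi^2k^2/(32L^2)$.*

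*Hence $E_0(k,L)=(\pi^2/32+o(1))k^2/L^2$ as $L/k^2\to\infty$, uniformly in $k\ge5$.*

Part (a) has the same class, start and admissibility notion as Theorem 0. The rule in (b) is tuned to $L$.

### 3.2 Rules that change between rounds

**Theorem 2 (Adaptive curricula).** *Let $k\ge1$ and $L\ge4k$. Every $\mathcal C\in\mathcal P_{\rm ad}(k)$ satisfies*
$$\epsilon^*_{\rm bdd}(\mathcal C)\le1-\cos\frac{\pi k}{3(L-3k)}\le\frac{\pi^2k^2}{18(L-3k)^2}.$$

This answers the second question in Jiang's conclusion. In the regime of Theorem 1, changing the rule gains a factor of at most $16/9+o(1)$. At radius one it gains nothing.

**Theorem 3 (Radius one).** *Let $\theta=\arcsin(1/3)$. For every $L\ge1$,*
$$E_0(1,L)=E_{\rm ad}(1,L)=1-\cos(\theta/L).$$
*Both tolerances of the simple random walk equal this value, and both tolerances of the lazy random walk equal half of it.*

### 3.3 What memory is worth

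**Theorem 4 (Optimality of one stored parent).** *For every $L\ge1$, every curriculum of finite range satisfies $\epsilon^*_{\rm bdd}\le1-2^{-1/L}$.*

This answers Jiang's first question negatively for curricula of finite range, with no limit on their memory or oracle cost.

**Corollary 5 (All radii).** *There are absolute constants $c_1,c_2>0$ such that, for all $k,L\ge1$,*
$$c_1\min\{k^2/L^2,\,1/L\}\le E_0(k,L)\le E_{\rm ad}(k,L)\le c_2\min\{k^2/L^2,\,1/L\}.$$
*Thus $\mathsf{NB}$ improves on the best memoryless curriculum of radius $k$ by a factor $\Theta(\max\{1,L/k^2\})$.*

## 4 Technical overview

### 4.1 Guarding a set

The prover keeps pass rates constant around a chosen set and forgets whole subtrees elsewhere. The cuts can be placed where they meet almost no mass, so an error $\epsilon$ rejects almost $\epsilon$ of the mass. Normalisation then multiplies the guarded mass by almost $1/(1-\epsilon)$. If this outweighs the spreading of the guarded mass, the prover eventually runs out of mass to reject. At that moment it can cut the support down to a bounded size.

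### 4.2 Turning the mass around

Write $\epsilon\approx\vartheta^2k^2/(2L^2)$. A subsolution that follows a cosine of angle $\vartheta$ on every arm decays by $\cos\vartheta$ per arm. Spheres double per arm, so this subsolution controls the largest point mass when $\cos\vartheta=1/2$. This gives the angle $\pi/3$ of Theorem 2.

Against a fixed rule the prover can also hold a ball until an $\epsilon$ fraction of the mass lies on its boundary. If this never happens, the loop is already stalled. Otherwise the prover has placed mass on a sphere of its own choice, and it picks a sphere from which the rule travels inward. A round trip pays for the branching only once, so $\cos\vartheta=1/\sqrt2$ suffices. This gives the angle $\pi/4$.

### 4.3 Storing direction in position

Jumps of length $k$ split each arm into $k$ lanes. Our rule uses one lane for each direction of travel and slowly drains the others. Long jumps have a weakness: the prover can reject a jump from a known vertex without any error at that vertex. The rule therefore cancels such jumps and sends a little mass to the unknown vertices beside the obstacle. When $k^2\ll L$, one measure is a supersolution for all obstacles at once.

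## 5 Conclusion

On subdivided trees, memoryless curricula of radius $k$ tolerate error of order $\min\{k^2/L^2,1/L\}$, and one stored parent attains the exact optimum without replay. We have not determined the leading constant for $k\in\{2,3,4\}$ or for adaptive curricula with $k\ge2$. Like Jiang's uniform stall, the stalls of Theorems 1 and 2 raise pass rates off the training support, so they do not settle the case of that paper's conservative provers.

Jiang's third question asks whether the best memoryless tolerance is comparable to the spectral gap on every graph of bounded degree. A simple example shows that it is not for $k\ge2$. Attaching an infinite path to the root of $T_3$ makes the gap zero. The rule that proposes a uniform neighbour of degree at least 3 never enters this path, so it retains the tolerance $1-\cos\theta$ of Theorem 3. It would be interesting to know which graphs do admit such a comparison.

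## Appendix A. Guarding a set: proof of Theorem 2

**Roadmap.** Lemma A.1 converts error into rejected mass. Proposition A.2 turns a subsolution into a stall, and Lemma A.3 supplies the subsolution.

**Lemma A.1 (Guarding).** *Fix $k$, $L$, $\epsilon\in(0,1)$ and $\beta\in(1-\epsilon,1)$. There are integers $w,M\ge1$ with the following property. For every finitely supported $D_t$ and finite $F\subset V$ there is a set $K$ with*
$$B(F,k)\subseteq K\subseteq B(F,k)\cup\operatorname{supp}D_t,\qquad D_t(K)\ge1-\epsilon,$$
*such that playing $K$ against any curriculum of range $k$ gives a round of one of two kinds:*

- *a **full** round, in which $Z_t\le\beta$;*
- *a **clean** round, in which all accepted vertices lie in $B(F\cup Y,w)$ for some set $Y$ with $|Y|\le M$.*

*Proof.* Put $\eta=(\epsilon-1+\beta)/2$, $H=\lceil(2k+2)/\eta\rceil$, $M=\lceil1/\eta\rceil$ and $w=k+2H+1$. For a residue $j$ modulo $H$, cut all edges between levels $\ell-1$ and $\ell$ with $\ell\equiv j$. The resulting components, called *cells*, have diameter at most $2H$.

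Call a vertex *exposed* if it is within distance $k+1$ of another cell. Its level then lies in $[\ell-k-1,\ell+k]$ for some $\ell\equiv j$. Each vertex is therefore exposed for at most $2k+2$ residues, and we can fix $j$ so that the exposed vertices have mass at most $\eta$.

Let $Y$ contain one vertex from each cell of mass greater than $\eta$, so that $|Y|\le M$. A cell is *free* if it meets neither $Y$ nor $B(F,k)$. We choose a union $U$ of free cells and set $K=(B(F,k)\cup\operatorname{supp}D_t)\setminus U$.

If the free cells have total mass at most $\epsilon$, let $U$ contain all of them. Then $K\subseteq B(F\cup Y,k+2H)$, and the round is clean.

Otherwise add free cells to $U$ one at a time until $D_t(U)\in(\epsilon-\eta,\epsilon]$. The unexposed vertices of $U$ have mass at least $\epsilon-2\eta=1-\beta$. They are at distance at least $k+2$ from $K$, so all their proposals are rejected and the round is full. ∎

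We say that the prover *guards* $F$ when it plays this set. For a memoryless curriculum, proposals from $F$ then follow the current flat kernel $P_t$ and are all accepted. Hence $D_{t+1}\ge Z_t^{-1}(D_t\mathbf 1_F)P_t$.

Suppose that $D_t(X)>0$ and the prover guards a set containing $B(X,kn)$ for $n$ rounds, of which $n'$ are full. By induction these rounds are defined, and
$$D_{t+n}\ge\beta^{-n'}(D_t\mathbf 1_X)P_t\cdots P_{t+n-1}.\tag{2}$$
Moreover, $|K_t|\le|B(F,k)|+|\operatorname{supp}D_t|$ and $|\operatorname{supp}D_{t+1}|\le4|K_t|$. So, starting from a support of bounded size, boundedly many rounds of guarding sets of bounded size keep $|K_t|$ bounded.

**Proposition A.2 (Stall criterion).** *Let $\mathcal C\in\mathcal P_{\rm ad}(k)$ and $\rho\in(0,1)$. Let $f\ge0$ be positive on $B(o,L)$, with $\sum_{y\in B(o,r)}f(y)=O(r+1)$. If $Pf\ge\rho f$ for every flat kernel $P$ that $\mathcal C$ may use, then $\epsilon^*_{\rm bdd}(\mathcal C)\le1-\rho$.*

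*Proof.* Let $\epsilon\in(1-\rho,1)$ and $\beta\in(1-\epsilon,\rho)$. For $x\in B(o,L)$ and any such kernels,
$$\max_y(P_1\cdots P_n)(x,y)\ge\frac{\rho^nf(x)}{\sum_{y\in B(o,L+kn)}f(y)}\ge2\beta^n$$
once $n$ is large. Fix such an $n$. By invariance, the lower bound $2\beta^n$ holds for every $x\in V$.

The prover works in blocks. It picks a vertex $x$ of largest mass and guards $B(x,kn)$ for $n$ rounds, ending the block early after a clean round. By (2), a block of $n$ full rounds at least doubles the largest point mass.

Initially, and after each clean round, the support has size at most $M_1=v(w)(v(kn)+M)$. The largest point mass is then at least $1/M_1$, so at most $\log_2M_1$ consecutive blocks lack a clean round. Hence $\sup_t|K_t|<\infty$. ∎

**Lemma A.3 (A cosine on every arm).** *Let $L\ge4k$, $\vartheta\in(0,\pi/2)$, $c=\cos\vartheta$ and $\omega=\vartheta/(L-3k)$. There is $f>0$ with $f(x)\le c^{|x|/L-1}$ such that $Pf\ge\cos(\omega k)f$ for the flat kernel of every rule of radius $k$.*

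*Proof.* Put $f(x)=\phi(|x|)$, where for each $j\ge0$
$$\phi=c^j\ \text{ on }[jL-k,\,jL+2k],\qquad\phi(jL+2k+u)=c^j\cos\omega u\ \text{ for }0\le u\le L-3k.$$
The function $\phi$ is nonincreasing and obeys the stated bound.

If $x$ is at distance less than $k$ from a branch vertex of level $jL$, then $f(x)=c^j$ and all proposals have level at most $jL+2k$. Thus $Pf(x)\ge f(x)$.

Otherwise $x$ is a corridor vertex of level $\ell=jL+2k+u$, with $-k\le u\le L-3k$. If $u<0$, all proposals have level at most $jL+3k$, so $Pf(x)\ge c^j\cos\omega k=f(x)\cos\omega k$.

Now let $u\ge0$. Since $\omega(L-2k)\le2\vartheta<\pi$, we have $\phi(jL+2k+u')\ge c^j\cos\omega u'$ for all $u'\in[-k,L-2k]$. For $0\le d\le k$ this gives
$$\tfrac12\big(\phi(\ell-d)+\phi(\ell+d)\big)\ge c^j\cos\omega u\,\cos\omega d\ge f(x)\cos\omega k.$$
Averaging over the symmetric step completes the proof. ∎

**Proof of Theorem 2.** Take $\vartheta=\pi/3$ in Lemma A.3. Then $f(x)\le2\cdot2^{-|x|/L}$, so by (1) the sum of $f$ over each sphere about $o$ is at most $8$. Proposition A.2 applies. ∎

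## Appendix B. Turning the mass around: proof of Theorem 1(a)

**Roadmap.** Lemma B.1 finds a displacement that the flat kernel can repeat, both outward and inward, with sufficient probability. Section B.2 builds a cycle from this displacement.

Fix a rule with flat kernel $P$. Put $\rho=\cos\frac{\pi k}{4(L-3k)}$, and fix $\epsilon\in(1-\rho,1)$ and $\beta\in(1-\epsilon,\rho)$.

### B.1 A repeatable displacement

For $x\ne y$, follow any geodesic ray from $x$ through $y$. The *offset* $a(x,y)\in\{0,\dots,L-1\}$ is the distance from $x$ to the first branch vertex on this ray, counting $x$ itself. Two ordered pairs with the same offset and distance are related by an automorphism. We may therefore write
$$P^n(x,y)=p_n\big(a(x,y),\operatorname{dist}(x,y)\big).$$
Also put $p_n(a,0)=P^n(x,x)$ for $|x|=a$.

**Lemma B.1.** *There are integers $n\ge1$, $r\ge0$ and $a\in\{0,\dots,L-1\}$ such that*
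$$g:=2^{r/2}\beta^{-n}p_n(a,rL)>1.$$

*Proof.* The *type* of a vertex is its distance to the nearest branch vertex. There are at most $L$ types. We first find $n\ge1$ and vertices $x,y$ of equal type with
$$P^n(x,y)>2\beta^n2^{-\operatorname{dist}(x,y)/(2L)}.\tag{3}$$

Suppose there are none. Let $Q_n$ be $P^n$ with all entries between different types set to zero, and let $\psi(x)=2^{-|x|/(2L)}$. We count as in Haagerup's (1979) inequality. The geodesic from $x$ to $y$ takes some number $i$ of steps towards $o$ and then $j$ steps away, and
$$2^{-\operatorname{dist}(x,y)/(2L)}\psi(y)=2^{-j/L}\psi(x).$$
By (1), at most $4\cdot2^{j/L}$ vertices $y$ correspond to a given $(i,j)$. Hence $Q_n\psi\le8(kn+1)^2\beta^n\psi$ for all $n\ge0$. Also $P\psi\le2\psi$.

Cut a path of the chain at its last visit to its initial type, take one step, and repeat on the remainder. This produces at most $L$ pieces, so entrywise
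$$P^n\le\sum_{m=1}^L\ \sum_{n_1+\dots+n_m=n-m+1}Q_{n_1}PQ_{n_2}\cdots PQ_{n_m}.$$
Thus $P^n\psi(o)=O(n^{3L}\beta^n)$. But Lemma A.3 with $\vartheta=\pi/4$ gives $f\le\sqrt2\,\psi$ with $P^nf(o)\ge\rho^nf(o)$. This contradicts $\beta<\rho$ and proves (3).

If $x=y$ in (3), take $r=0$. Otherwise let $d=\operatorname{dist}(x,y)$ and $a=a(x,y)$. Equality of types means $a-d\equiv\pm a\pmod L$.

If $d\equiv0$, take $r=d/L$.

If $d\equiv2a$, consider the vertices $y'$ at distance $d$ from $x$ with $a(x,y')=a$. There are at least $2^{\lfloor d/L\rfloor}$ of them. Each has $a(y',x)\equiv d-a\equiv a$, so $P^n(y',x)=P^n(x,y')$. Therefore
$$P^{2n}(x,x)\ge2^{d/L-1}P^n(x,y)^2>\beta^{2n},$$
and we take $r=0$ with $2n$ in place of $n$. ∎

### B.2 The cycle

**Parameters.** Take $w,M$ from Lemma A.1 and $n,r,a,g$ from Lemma B.1. Put $c_0=\epsilon/(2M\,v(w+2L+1))$. Choose integers $t_0,i_0$ with
$$c_0\beta^{-t_0}>1,\qquad i_0L\ge kn+w+2L+1.$$
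Finally choose $J>i_0$ so large that, with $R=a+J\max\{r,1\}L$,
$$R-2L-1\ge k\max\{t_0,n\}+w+L,\qquad\frac\epsilon6\,\beta^{ni_0}\,2^{-ri_0/2}\,g^{2J-i_0}>1.\tag{4}$$

Call $D_t$ *settled* if its support lies in $B(b,R-2L-1)\cup B(Y,w)$ for some branch vertex $b$ and some $Y$ with $|Y|\le M$. The start is settled. By the choice of parameters, a clean round produces a settled distribution in each of two situations:

- **(S1)** the guarded set is a ball of radius at most $k\max\{t_0,n\}$;
- **(S2)** $r\ge1$ and the guarded set lies in $B(b,R-i_0rL+kn)$ for a branch vertex $b$.

We describe the prover's play from a settled distribution.

**Step 1: holding.** The prover plays $K=B(b,R-1)\cup B(Y,w+2L)$ for as long as $D_t(K)\ge1-\epsilon$. This lasts at least one round.

These rounds are defined. Take $x_0$ in the settled support, let $b'$ be a nearest branch vertex, and put $U=B(b',L/2)$. Then $x_0\in U$ and $B(U,k)\subseteq B(x_0,2L)\subseteq K$, so proposals from $U$ follow $P$ and are accepted. Moreover, $P(z,U)\ge1/2$ for all $z\in U$. This follows from $2k\le L/2$ when $\operatorname{dist}(z,b')<k$, and from the symmetry of the step otherwise. So $U$ keeps positive mass.

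If holding never ends, the loop is stalled. Otherwise, when it ends, more than $\epsilon$ of the mass lies in $S(b,R)\cup B(Y,w+2L+1)$. Then either some vertex has mass at least $c_0$, or $D_t(S(b,R))\ge\epsilon/2$.

**Step 2: two short cases.** Suppose a vertex $x$ has mass at least $c_0$. In successive rounds $i=0,1,\dots$, the prover guards $B(x,ki)$. After $i$ full rounds this ball has mass at least $c_0\beta^{-i}$. A clean round therefore occurs with $i<t_0$, and (S1) applies.

Suppose instead that $D_t(S(b,R))\ge\epsilon/2$ and $r=0$. Some $x\in S(b,R)$ has mass at least $\epsilon/(2v(R))$, and $P^n(x,x)=g\beta^n$ because $R\equiv a\pmod L$. The prover guards $B(x,kn)$. By (2), every $n$ full rounds multiply the mass of $x$ by at least $g>1$. A clean round occurs within a bounded time, and (S1) applies.

It remains to treat the case $D_t(S(b,R))\ge\epsilon/2$ and $r\ge1$.

**Step 3: moving inward.** In blocks $i=0,\dots,J-1$ of $n$ rounds each, the prover guards $B(b,R-irL+kn)$. If a clean round occurs in a block $i\ge i_0$, then (S2) applies and the cycle ends. Suppose none does.

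Every vertex of $S(b,R-irL)$ has offset $a$ in the direction of $b$. Under $P^n$ it therefore reaches $S(b,R-(i+1)rL)$ with probability at least $p_n(a,rL)=g2^{-r/2}\beta^n$. The last sphere, $S(b,a)$, has at most three vertices. By (2), one of them, $x$, ends this step with mass at least
$$\frac\epsilon6\,\beta^{ni_0}\,(g2^{-r/2})^J.$$

**Step 4: moving outward.** Put $X_0=\{x\}$, and for $i\ge1$ let
$$X_i=\{y:\operatorname{dist}(x,y)=irL,\ a(x,y)=a\}.$$
From each vertex of $X_i$, at least $2^r$ vertices of $X_{i+1}$ lie at distance $rL$ with offset $a$. Hence $P^n(y,X_{i+1})\ge g2^{r/2}\beta^n$ for $y\in X_i$.

In blocks $i=0,\dots,J-i_0-1$, the prover guards $B(b,a+irL+kn)$, which contains $B(X_i,kn)$. If all these rounds were full, (2) would give $X_{J-i_0}$ mass at least
$$\frac\epsilon6\,\beta^{ni_0}(g2^{-r/2})^J(g2^{r/2})^{J-i_0},$$
which exceeds $1$ by (4). So a clean round occurs, and (S2) applies.

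**Conclusion.** From any settled distribution, the prover either holds forever or reaches another settled distribution. The held sets have bounded size. Each cycle has boundedly many other rounds, and they guard sets of bounded size. All these bounds are independent of the cycle, so $\sup_t|K_t|<\infty$. Since $\epsilon>1-\rho$ was arbitrary, Theorem 1(a) follows. ∎

## Appendix C. Storing direction in position: proof of Theorem 1(b)

**Roadmap.** Lemma C.1 derives growth from a measure that is a supersolution for all pass rates. Lemma C.2 builds a rule with this property from a kernel that ignores pass rates. Sections C.2 and C.3 construct the kernel and the measure.

### C.1 Growth against all obstacles

For a rule and pass rates $s$, let $Q_s(x,y)$ be the probability that $y$ is proposed from $x$ and accepted.

**Lemma C.1 (Growth criterion).** *Let $m:V\to(0,\infty)$ be bounded. Suppose that, for every $s$ satisfying the edge condition, $mQ_s\le\rho m$ and $Q_s(x,V)=1$ whenever $s(x)\ge p$. Then every sequence admissible at level $\epsilon<1$ has all rounds defined, and*
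$$|K_t|\ge\frac{(1-\epsilon)\,m(o)}{\sup m}\Big(\frac{1-\epsilon}{\rho}\Big)^t.$$

*Proof.* We have $Z_t\ge D_t(K_t)\ge1-\epsilon$. By induction, $D_t\le(\rho/(1-\epsilon))^t\,m/m(o)$. Now use $1-\epsilon\le|K_t|\max_xD_t(x)$. ∎

**Lemma C.2 (Handling obstacles).** *Let $P$ be the kernel of a rule of radius $k$ that ignores pass rates, with $P(x,x)\ge h$ for all $x$. Let $m>0$ be bounded, with $mP\le\rho m$. Suppose that for some $\delta>0$ and all $x$,*
$$\sum_y\big(m(x)P(x,y)-m(y)P(y,x)\big)_+\le\delta\,m(x),\qquad\delta\,m(B(x,k))\le h\,m(x).\tag{5}$$
*Then some rule in $\mathcal P_0(k)$ satisfies the hypotheses of Lemma C.1 with the same $m$ and $\rho$.*

*Proof.* Let $W=\{s<p/2\}$ and $X=B(W,1)$. Define the proposal from $x$ as follows.

1. If $x\in X$, propose a uniform vertex of $W\cap B(x,1)$.
2. If $W\cap B(x,k)=\emptyset$, use $P(x,\cdot)$.
3. Otherwise start from $P(x,\cdot)$ and move all the probability on $W$ to $x$. Then move probability $\delta$ from $x$ to the uniform law on the vertices of $B(x,k)\setminus W$ that have a neighbour in $W\cap B(x,k)$.

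In case 3 the last set is nonempty, as one sees along a shortest path from $x$ to $W$. Also $\delta\le h$ by (5). The definition uses only the labelled view and is equivariant.

Proposals from $X$ are always rejected, and all other proposals are accepted. The edge condition gives $s<p$ on $X$. Hence $Q_s(x,V)=1$ whenever $s(x)\ge p$.

It remains to show $(mQ_s)(z)\le(mP)(z)$. For $z\in W$ the left side vanishes. For $z\in X\setminus W$, the mass that would have stayed at $z$ is rejected, so
$$(mQ_s)(z)\le(mP)(z)-h\,m(z)+\delta\,m(B(z,k))\le(mP)(z).$$
If $z$ falls under case 2, then $Q_s(\cdot,z)\le P(\cdot,z)$. If $z$ falls under case 3, then
$$(mQ_s)(z)\le(mP)(z)+\sum_{y\in W}\big(m(z)P(z,y)-m(y)P(y,z)\big)-\delta\,m(z)\le(mP)(z).\qquad∎$$

### C.2 The lane kernel

**Parameters.** Given $\zeta$, choose $h\in(0,1)$ and $\vartheta\in(0,\pi/4)$ with $(1-h)\vartheta^2/2>(1-\zeta)\pi^2/32$. Put $q=2^{-1/2}$ and $c=\cos\vartheta>q$. Choose $\sigma\in(0,1)$ such that $\lambda=1+\sigma$ satisfies $\lambda^2q<c$. A small $\tau>0$ will be fixed below. All these numbers depend only on $\zeta$. Set
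$$\alpha=\frac{1-h}2,\quad\omega=\frac{\vartheta k}L,\quad\kappa=\frac{\alpha\omega}{\sin\vartheta},\quad\gamma=\frac\kappa\tau,\quad\rho=1-2\alpha(1-\cos\omega).$$
We assume throughout that $k/L$ is sufficiently small in terms of $\zeta$. In particular, $L\ge4k$, $\gamma\le\alpha$ and
$$1-\rho>(1-\zeta)\frac{\pi^2k^2}{32L^2}.\tag{6}$$

**Lanes and ports.** The vertices of an arm, endpoints included, split into $k$ *lanes* according to their position modulo $k$. Consecutive vertices of a lane are at distance $k$.

For $0\le u<k$, *port $u$* at an end of an arm is the vertex at distance $u$ from that end. A lane joins port $u$ at one end to port $\bar u=(L-u)\bmod k$ at the other. Its remaining vertices are corridor vertices. A branch vertex is port $0$ of three lanes, and every other vertex lies in one lane.

The conditions $u=0$, $\bar u=0$ and $u=\bar u$ exclude at most four residues. Since $k\ge5$, there are therefore ports $1\le u_{\rm en}<u_{\rm ex}\le k-1$ with $\bar u_{\rm en}=u_{\rm ex}$. We call them the *entry* and the *exit*.

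**The kernel.** Define $P$ by the following moves.

- A vertex of degree 2 moves to each of its lane neighbours with probability $\alpha$. A branch vertex moves to each of its three lane neighbours with probability $\alpha/3$.
- With probability $\gamma$, an exit jumps across its branch vertex to port $1$ of one of the other two arms, chosen uniformly.
- With probability $\gamma$, each port other than the entry and exit jumps to the entry at the same end of its arm. A branch vertex chooses the arm uniformly.
- The remaining probability, which is at least $h$, stays in place.

All moves have length at most $k$. A vertex at distance less than $k$ from a branch vertex sees its three neighbours, so it can identify its port and its targets. Corridor moves are symmetric. Thus $P$ is the kernel of a rule of radius $k$.

### C.3 The supersolution

If $u_{\rm en}\ne1$, call port $1$ the *relay*. If in addition $\bar1\ne1$, call port $\bar1$ the *mate*. Neither is an entry or an exit. If $u_{\rm en}=1$, there is no relay and no mate.

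At a branch vertex of level $jL$, the arm towards $o$ is the *parent* arm and the others are *child* arms. All three arms at $o$ are child arms. Give each port at this branch vertex the value $q^jA$, with $A$ as in Table 2.

On a lane $y_0,\dots,y_N$ with end values $\mu_0$ and $\mu_N$, interpolate by
$$\mu_l=\frac{\mu_0\sin\omega(N-l)+\mu_N\sin\omega l}{\sin\omega N}.\tag{7}$$
Here $L-2k<Nk\le L$, so $\vartheta-2\omega<\omega N\le\vartheta$.

Let $m(x)$ be the sum of these values over the lanes through $x$. At a branch vertex the three values are equal. The measure $m$ is positive and bounded. Under $P$, each lane vertex sends mass $\alpha\mu_l$ to each lane neighbour. Each port other than an entry also sends $\gamma$ times its value through its jump, once per lane.

**Table 2: Port values and flows, divided by $q^j$.** $A'$ is the value at the other end of the lane. The columns "in" and "out" give the flows through port jumps in units of $\kappa$. The constants in $O(\tau)$ are absolute.

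| Port | $A$ | $A'$ | in (at most) | out |
|---|---|---|---|---|
| entry, child arm | $1$ | $O(\tau)$ | $\lambda^2q+2\sqrt\tau$ | $0$ |
| entry, parent arm | $\sigma$ | $O(\tau)$ | $\lambda^2q\sigma+2\sqrt\tau$ | $0$ |
| exit, parent arm | $\tau\lambda/q$ | $1/q$ | $0$ | $\lambda/q$ |
| exit, child arm | $\tau\lambda q\sigma$ | $q\sigma$ | $0$ | $\lambda q\sigma$ |
| relay, child arm | $\tau\lambda^2q$ | $O(\tau)$ | $\lambda q(1+\sigma/2)$ | $\lambda^2q$ |
| relay, parent arm | $\tau\lambda^2q\sigma$ | $O(\tau)$ | $\lambda q\sigma$ | $\lambda^2q\sigma$ |
| mate | $\tau^{3/2}$ | $O(\tau)$ | $0$ | $\sqrt\tau$ |
| any other | $\tau^{3/2}/k$ | $\le A/q$ | $0$ | $A/\tau$ |

The inflows are obtained as follows. Port $1$ of a child arm receives half the outflow of the parent exit and half that of the sibling exit. Since $1/(2q)=q$, this totals $\lambda q(1+\sigma/2)$. At $o$ it receives only $\lambda q\sigma$. Port $1$ of a parent arm receives half the outflow of each child exit, which totals $\lambda q\sigma$.

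An entry receives the outflow of its relay, at most $\sqrt\tau$ from the mate, and at most $\sqrt\tau$ from all other ports together. If $u_{\rm en}=1$, the entry receives the inflow of port $1$ directly, and this is smaller than the tabulated outflow of a relay.

**Lemma C.3.** *For a sufficiently small $\tau$, and then for all sufficiently small $k/L$, we have $mP\le\rho m$. Both thresholds depend only on $\zeta$.*

*Proof.* Port jumps land only on ports. At an interior lane vertex, (7) gives
$$h\mu_l+\alpha(\mu_{l-1}+\mu_{l+1})=\rho\mu_l.$$

At a port $y_0$, (7) gives
$$\mu_1=\mu_0\cos\omega+\sin\omega\,\frac{\mu_N-\mu_0\cos\omega N}{\sin\omega N}.$$
So each lane ending at $y_0$ contributes the following to $q^{-j}(mP-\rho m)(y_0)$:
$$\alpha(1-\cos\omega)A+\alpha\sin\omega\,\frac{A'-A\cos\omega N}{\sin\omega N}+\kappa(\text{in}-\text{out}).$$
This equals
$$\kappa\Big[A'-cA+\text{in}-\text{out}+O(k/L)(A+A')\Big],\tag{8}$$
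with an implied constant depending only on $\vartheta$.

For small $\tau$, every row of Table 2 satisfies $A'+\text{in}<cA+\text{out}$. For entries this uses $\lambda^2q<c$. For exits and relays it uses $\lambda>1+\sigma/2$. For the mate it uses $\tau=o(\sqrt\tau)$, and for the last row it uses $\tau<q$.

Fix such a $\tau$. In every row the slack is at least $c'(A+A')$, for some $c'>0$ depending only on $\zeta$. In the last row this holds because all terms scale as $1/k$. Hence (8) is negative when $k/L$ is small. ∎

**Proof of Theorem 1(b).** We verify (5). All constants below depend only on $\zeta$.

The two end values of any lane are within a constant factor of each other. By (7), all values on the lane are comparable, and consecutive values differ by a relative amount $O(k/L)$. Also $\gamma=O(k/L)$. The first inequality in (5) therefore holds with $\delta=C_1k/L$.

Let $b$ be a branch vertex nearest to $x$, at level $jL$. The ball $B(x,k)$ meets only arms at $b$, and it meets each lane in at most three vertices. On each arm, at most four lanes have values of order $q^j$, and the others have values of order $q^j/k$. Thus $m(B(x,k))=O(q^j)$ and $m(x)=\Omega(q^j/k)$, so $m(B(x,k))\le C_2k\,m(x)$. The second inequality in (5) holds once $L\ge C_1C_2k^2/h$.

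Choose $C_\zeta$ large enough for this condition and for the earlier smallness conditions on $k/L$. Lemmas C.1–C.3 and (6) give exponential growth at the stated level. ∎

## Appendix D. Proofs of Theorems 3 and 4 and Corollary 5

### D.1 Radius one

**Proof of Theorem 3.** Let $P_L$ be the simple random walk on $T_3^{(L)}$, so that $P_1$ is the walk on $T_3$. We use the sine interpolation familiar from equilateral metric graphs (Cattaneo, 1997). Given $\varphi\ge0$ on the branch vertices and $\vartheta\in(0,\pi/2)$, define $f$ at distance $u$ from $b$ on the arm $bb'$ by
$$f=\frac{\varphi(b)\sin(\vartheta(1-u/L))+\varphi(b')\sin(\vartheta u/L)}{\sin\vartheta}.$$
The addition formulas show that $P_Lf-\cos(\vartheta/L)f$ vanishes at vertices of degree 2. At a branch vertex $b$ it equals
$$\frac{\sin(\vartheta/L)}{\sin\vartheta}\big(P_1\varphi(b)-\varphi(b)\cos\vartheta\big).$$

*Upper bounds.* The spectral radius of $P_1$ is $2\sqrt2/3=\cos\theta$ (Kesten, 1959). By the Rayleigh formula, the Perron roots of $P_1$ restricted to growing balls about $o$ increase to $\cos\theta$. Let $\varphi$ be the Perron vector of such a ball of radius at least $1$, extended by zero, and write its eigenvalue as $\cos\vartheta$. Then $f$ is finitely supported and positive on $B(o,L)$, and $P_Lf\ge\cos(\vartheta/L)f$.

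By equivariance, each row of a flat kernel of radius one is a convex combination of the corresponding rows of $I$ and $P_L$. Every such kernel therefore satisfies the same inequality. Proposition A.2 and $\vartheta\downarrow\theta$ give $E_{\rm ad}(1,L)\le1-\cos(\theta/L)$. Applied to the single kernel $(I+P_L)/2$, they give half this bound for the lazy walk.

*Lower bounds.* The function $\varphi(b)=2^{-|b|/(2L)}$ satisfies $P_1\varphi\le\varphi\cos\theta$. Its extension with $\vartheta=\theta$ is positive and bounded, and $P_Lf\le\cos(\theta/L)f$. By reversibility, $m=\deg\cdot f$ satisfies $mP_L\le\cos(\theta/L)m$. Proposals of range one from known vertices are always accepted. Lemma C.1 now gives the matching lower bounds for $P_L$ and $(I+P_L)/2$. ∎

### D.2 Arbitrary memory

**Proof of Theorem 4.** Let the range be $k$, and let $\epsilon\in(1-2^{-1/L},1)$. By (1) there is $n$ with $(1-\epsilon)^nv(n)\le1/2$. The prover works in blocks of $n$ rounds. In round $i=0,\dots,n-1$ of a block it has a set $X_i$ of centres such that the support lies in $B(X_i,i)$. It starts with $X_0$ equal to the support.

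In round $i$ it assigns each vertex of the support to one centre within distance $i$. It discards the $\lfloor\epsilon|X_i|\rfloor$ centres of least assigned mass, which together carry mass at most $\epsilon$. It forms $X_{i+1}$ from the remaining centres and all vertices of $B(z,k)$, for one vertex $z$ of the support. Then it plays $B(X_{i+1},i)$.

The error is at most $\epsilon$. The round is defined, because all proposals from $z$ are accepted. The next support lies in $B(X_{i+1},i+1)$, and
$$|X_{i+1}|\le(1-\epsilon)|X_i|+1+v(k).$$
At the end of the block, the support has size at most
$$v(n)|X_n|\le\tfrac12|X_0|+n\,v(n)(1+v(k)).$$
The supports at the starts of blocks are therefore bounded in size, and so are all the sets played. ∎

### D.3 All radii

**Proof of Corollary 5.** Theorem 4 gives $E_{\rm ad}(k,L)\le(\ln2)/L$. If $L\ge4k$, Theorem 2 also gives $E_{\rm ad}(k,L)\le9k^2/L^2$. If $L<4k$, then $E_{\rm ad}(k,L)\le1\le16k^2/L^2$. This proves the upper bound.

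For the lower bound, let $C=C_{1/2}$ be the constant of Theorem 1(b), and put $k'=\min\{k,\lfloor\sqrt{L/C}\rfloor\}$. If $k'\ge5$, then $\mathcal P_0(k')\subseteq\mathcal P_0(k)$ gives $E_0(k,L)\ge\pi^2k'^2/(64L^2)$, which has the required order.

Otherwise $k\le4$ or $L<25C$. In both cases $\min\{k^2/L^2,1/L\}=O(L^{-2})$, and Theorem 3 gives $E_0(k,L)\ge1-\cos(\theta/L)=\Omega(L^{-2})$.

The comparison with $\mathsf{NB}$ follows from Theorem 0. ∎
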